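\documentclass[12pt,english]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[a4paper,body={16cm,23.7cm}]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\pre}{\operatorname{pre}}

\begin{document}

\title{\textbf{The price of local water rights in international rivers}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A rule for sharing a river is local if what each country takes, and what it releases, are nondecreasing functions of the flow at its disposal, which may also depend on its own needs. We determine, up to constant factors, how much can be lost by using only such rules. Inflows and needs follow a known distribution with finite support. Inflows may be arbitrarily correlated, while needs are independent of each other and of the inflows. In a tree-shaped basin with $k$ headwaters, every rule can be replaced by a local rule that leaves each country a fraction of order $1/\log(2k)$ of its expected benefit, simultaneously for all concave nondecreasing benefit functions vanishing at zero. This order is optimal in the worst case, and the number of countries does not enter it. On a linear river the fraction is $1/2$, which is optimal if needs may vary. For geometric rules the worst-case fraction is $1/d$, where $d$ is the number of countries on the longest course of the river.
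\end{abstract}

\newpage

\section{Introduction}

A water treaty is signed before its parties know how much water there will be. It must therefore describe a rule, and someone must be able to check that the rule is being followed. These demands pull in opposite directions. Fairness and efficiency both suggest that a country should take more when the rest of the basin is wet, and less when a distant tributary has failed. But the clause that is easiest to verify refers to a single gauge: out of a given flow, so much may be taken and so much must be released.

\citet{MM2026} give an axiomatic basis for clauses of the second kind. They show that, on a linear river, \emph{upstream invariance} and \emph{partial-implementation invariance} force each country's award to be a function of the flow at its disposal. With \emph{scale invariance} the functions become linear, and one obtains the geometric rules, which those authors propose as a reading of Limited Territorial Sovereignty. Their results identify the rules that the axioms allow. They leave open what a country gives up when it accepts the axioms, and with them the exclusion of all rules that respond to conditions elsewhere in the basin.

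This paper measures that sacrifice. We call a rule \emph{local} if each country's award and release are nondecreasing functions of its disposable flow. Take any rule as a benchmark, however much information it uses and whichever idea of justice it expresses. We look for a local rule under which \emph{every} country keeps a given fraction of the expected benefit that the benchmark would give it. Since benefits are hard to observe, the same local rule must work for \emph{every} concave nondecreasing benefit function vanishing at zero. The basin is a tree. The distribution of inflows is known and has finite support, but is otherwise unrestricted. Countries may also have fluctuating needs, provided these are independent of each other and of the inflows. The \emph{price of locality} is the reciprocal of the best fraction that can always be guaranteed.

One might expect the loss to accumulate at each border. We show that it is governed instead by the number $k$ of headwaters. Our main result is that the price of locality, over all basins with at most $k$ headwaters, is of order $\log k$ as $k$ grows. The upper bound is attained by explicit rules, and the matching lower bound holds even when needs do not fluctuate. A second construction gives the bound $k+1$, which is better for small $k$. In particular, on a linear river of any length, a chain of single-gauge clauses gives each country half of what any given basin-wide agreement would give it. When needs may fluctuate, one half cannot be improved.

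We then ask which axioms are responsible for the loss. Scale invariance is expensive: the price of the geometric rules is exactly the number of countries on the longest course of the river, and no scale invariant rule has a better worst case than the serial rule. Partial-implementation invariance and monotonicity are cheap: upstream invariance alone already imposes a price of order at least $\log k/\log\log k$.

Section 2 sets up the model and Section 3 states the results. Section 4 spells them out for the Nile. Section 5 reviews related work and the limits of the analysis. The proofs are in the Appendix.

\section{The model}

Let $N=\{1,\ldots,n\}$, with $n\ge2$, be a set of \textbf{agents}. Each $i<n$ releases water to exactly one agent with a higher number, and $n$ is the \textbf{mouth}. The resulting tree is a \textbf{basin}. Let $\pre(i)$ be the set of agents who release directly to $i$. The \textbf{sub-basin} $U(i)$ consists of $i$ and all agents whose water reaches $i$. Agent $i$ is a \textbf{headwater} if $\pre(i)=\emptyset$. We write $k_i$ for the number of headwaters in $U(i)$, and $d_i$ for the number of agents on the path from $i$ to $n$, both included. A basin with a single headwater is a \textbf{linear river}.

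Given a profile of \textbf{inflows} $e\in\mathbb{R}^n_+$, the \textbf{natural flow} at $i$ is $S_i=\sum_{j\in U(i)}e_j$. An \textbf{allocation} is a vector $x\in\mathbb{R}^n_+$ such that
$$
\sum_{j\in U(i)}x_j\le S_i\quad\text{for each } i\in N,\quad\text{with equality for } i=n.
$$
Each agent also has a \textbf{state} $\theta_i$, taken from a finite set, which describes its current needs. A \textbf{rule} $R$ assigns to each pair $(e,\theta)$ an allocation for $e$.

An \textbf{environment} consists of a basin, the sets of states, and a distribution of $(e,\theta)$ with finite support under which $e,\theta_1,\ldots,\theta_n$ are mutually independent and each state has positive probability. The coordinates of $e$ may depend on each other in any way. The environment is \textbf{plain} if every agent has a single state. Rules then depend on inflows alone, as in \citet{MM2026}.

\subsection{Rules}

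A \textbf{schedule} is a function $a:\mathbb{R}_+\to\mathbb{R}_+$ such that $a(0)=0$ and both $a(y)$ and $y-a(y)$ are nondecreasing.

\medskip
\noindent\textbf{Local rules.} Each agent $i$ has a schedule $a_i(\cdot,\theta_i)$ for each of its states, and $a_n(y,\theta_n)=y$. The disposable flow $y_i$, the award $z_i$ and the release $o_i$ are given recursively by
$$
y_i=e_i+\sum_{j\in\pre(i)}o_j,\qquad z_i=a_i(y_i,\theta_i),\qquad o_i=y_i-z_i.
$$

By induction, $0\le o_i\le y_i\le S_i$, and $y_i$, $z_i$ and $o_i$ are nondecreasing in $e$. Moreover, $y_i$ does not involve $\theta_i$, so the two are independent in every environment.

\medskip
\noindent\textbf{Geometric rules.} These are the local rules whose schedules are all linear.

\medskip
\noindent\textbf{Serial rule.} This is the geometric rule with $a_i(y,\theta_i)=y/d_i$. It gives agent $i$ the amount $\sum_{j\in U(i)}e_j/d_j$.

\begin{example}
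The basic formula of the 1996 Ganges Treaty divides the flow $y$ at Farakka, measured in thousands of cubic feet per second. India receives $y/2$ if $y\le70$, it receives $y-35$ if $70\le y\le75$, and it receives $40$ if $y\ge75$. The rest goes to Bangladesh. This is a schedule, and it is not linear.
\end{example}

\subsection{Axioms}

In this subsection rules depend on inflows alone. The first three axioms are those of \citet{MM2026}, written for trees. The second of them derives from \citet{DTT2024}.

\medskip
\noindent\textbf{Upstream invariance.} If $e$ and $e'$ agree on $U(i)$, then $R_i(e)=R_i(e')$.

\medskip
\noindent\textbf{Partial-implementation invariance.} Given $e$ and $i$, obtain $e'$ from $e$ by setting the inflows in $U(i)\setminus\{i\}$ to zero and the inflow of $i$ to $S_i-\sum_{j\in U(i)\setminus\{i\}}R_j(e)$. Then $R_j(e')=R_j(e)$ for each $j$ on the path from $i$ to $n$.

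\medskip
\noindent\textbf{Scale invariance.} $R(\rho e)=\rho R(e)$ for all $e$ and all $\rho\ge0$.

\medskip
We add the requirement that nobody be harmed by additional water.

\medskip
\noindent\textbf{Inflow monotonicity.} If $e\le e'$, then $R(e)\le R(e')$.

\medskip
The following observation adapts Lemma 1 and Theorem 1 of \citet{MM2026}. We record it to connect their axioms with the class we study.

\begin{proposition}\label{prop:axioms}
A rule that depends on inflows alone satisfies upstream invariance, partial-implementation invariance and inflow monotonicity if and only if it is local. A local rule is scale invariant if and only if it is geometric.
\end{proposition}

\subsection{Guarantees}

A \textbf{benefit function} is a concave nondecreasing function $u:\mathbb{R}_+\to\mathbb{R}_+$ with $u(0)=0$. Fix an environment and a number $c>0$. A rule $L$ \textbf{$c$-secures} a rule $R$ if
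\begin{equation}\label{eq:secure}
\E\big[u(L_i(e,\theta))\mid\theta_i=\vartheta\big]\;\ge\;c\,\E\big[u(R_i(e,\theta))\mid\theta_i=\vartheta\big]
\end{equation}
for each agent $i$, each state $\vartheta$ of that agent, and each benefit function $u$. The rule $L$ may be tailored to $R$ and to the distribution, but not to $u$. The definition involves no comparison of benefits across agents and no monetary compensation.

The \textbf{price of locality} $\Pi(k)$ is the infimum of the numbers $\pi\ge1$ such that, in each environment with at most $k$ headwaters, each rule is $(1/\pi)$-secured by some local rule. Restricting attention to plain environments defines $\Pi^0(k)\le\Pi(k)$. Neither definition bounds the number of agents, so it is not evident that these prices are finite.

\section{The results}

\subsection{The price of locality}

Our main result determines both prices up to constant factors.

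\begin{theorem}\label{thm:log}
For each $k\ge1$,
$$
\frac{\log_2k}{256}\;\le\;\Pi^0(k)\;\le\;\Pi(k)\;\le\;12800\,\log_2(16k).
$$
\end{theorem}

The schedules behind the upper bound are given by formula \eqref{eq:schedule} in the Appendix. To write the schedule of an agent one needs only $k$ and the joint distribution of that agent's natural flow, state and benchmark award. The drafting of the rule is thus decentralized, as well as its operation.

The lower bound rests on the following tension. An agent that is promised a share of an ordinary flow must take at least as much out of a rare flood. A sequence of such agents wears the flood down, although someone further downstream may have been promised that water. That agent must then take a larger share of what is left, which wears down other floods even faster. Nested tributaries amplify the effect until some agent has to take more than it receives.

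The constants in Theorem \ref{thm:log} are crude. A different construction performs much better when there are few headwaters. It also protects the flow at each border.

\begin{theorem}\label{thm:few}
In each environment with $k$ headwaters, each rule is $\frac1{k+1}$-secured by a local rule whose releases satisfy
$$
\E\,u(o_i)\ge\Big(1-\frac{k_i}{k+1}\Big)\E\,u(S_i)
$$
for each $i<n$ and each benefit function $u$. For linear rivers,
$$
\Pi(1)=2\qquad\text{and}\qquad\tfrac54\le\Pi^0(1)\le2.
$$
\end{theorem}

On a linear river, then, each country keeps half of its benchmark benefit, and the water crossing each border is worth at least half as much as the natural flow, whichever benefit function is used to value it. This gives quantitative content to the two sides of Limited Territorial Sovereignty: the right to use the river and the duty to limit harm downstream.

Both theorems apply to every benchmark. If $R$ maximizes total benefit, they give a local rule that attains the stated fraction of the first best, and does so country by country. They apply equally to egalitarian benchmarks, and to those based on population or historical use.

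\subsection{The cost of each axiom}

The preceding guarantees require nonlinear schedules. Under scale invariance, the loss grows with the length of the river.

\begin{theorem}\label{thm:scale}
Fix a basin and let $d=\max_id_i$. In each environment on this basin, the serial rule $\frac1d$-secures every rule. For each $c>\frac1d$, there are a plain environment on this basin and a local rule that is not $c$-secured by any scale invariant rule.
\end{theorem}

On a linear river with $n$ countries, the price of the geometric rules is therefore $n$, whereas that of the local rules is at most $2$.

One could also move in the opposite direction, and let each award depend in an arbitrary way on all the inflows upstream. In the worst case, little is gained.

\begin{theorem}\label{thm:upstream}
For each integer $H\ge2$, there are a plain environment with $H^{2(H-1)}$ headwaters and a rule that no upstream invariant rule $c$-secures for any $c>5/H$.
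\end{theorem}

For large $k$, the price of upstream invariance is thus of order at least $\log k/\log\log k$. By Proposition \ref{prop:axioms} and Theorem \ref{thm:log}, adding partial-implementation invariance and inflow monotonicity multiplies this worst-case price by at most a factor of order $\log\log k$.

\section{Application. The Nile River}

\citet{MM2026} represent the Nile by six countries. The main course runs through Tanzania, Uganda, South Sudan, Sudan and Egypt, and Ethiopia joins it at Sudan. In this basin $k=2$ and $d=5$.

Suppose the six countries agree on a finite list of hydrological scenarios, on their probabilities, and on an ideal allocation in each scenario. That allocation might ask Uganda to release more when the Blue Nile is low, and Ethiopia to release more when the White Nile is low. By Theorem \ref{thm:few}, there are five schedules, one for each country other than Egypt, that leave every country at least one third of its ideal expected benefit. This holds however the two branches are correlated, and Ethiopia's obligation refers to its own inflow alone. The releases of Tanzania, Uganda, South Sudan and Ethiopia are worth at least two thirds as much as the corresponding natural flows, and the release of Sudan at least one third as much.

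By Theorem \ref{thm:scale}, fixed percentages cannot guarantee more than one fifth on the same network. These are worst-case statements about the network. They are not estimates of the losses under the actual hydrology of the Nile, which may be much smaller.

\section{Discussion}

The axiomatic study of river sharing goes back to \citet{AS2002}, who distribute welfare. \citet{MM2024,MM2026} distribute rights instead, without reference to preferences, and theirs is the work closest to ours. Criterion \eqref{eq:secure} brings welfare back while keeping the design free of benefit functions. Uncertain flows have been studied by \citet{BQ1979}, who compare priority rights with equal sharing, by \citet{BHS2000}, who examine the efficiency of fixed and percentage compacts, and by \citet{ADM2013}, who ask which agreements survive a drought. We are not aware of earlier bounds in this literature on the loss from local rules that hold for every benchmark, every country and every correlation of inflows.

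Our results also belong to the family of prophet inequalities, which compare sequential decisions with decisions taken in hindsight. The constant $1/2$, and the kind of example we use to show that it is optimal, go back to \citet{KS1978}. \citet{KW2012} and \citet{DK2015} obtain this constant for the total of linear benefits on matroids and polymatroids. With deterministic inflows, the constraints of a basin define a polymatroid, but their procedures observe all earlier decisions, including those on other tributaries. \citet{OSS2026} obtain $1/2$ for a class of concave benefits and a fixed supply of divisible goods. Guarantees for each agent separately appear in \citet{Alaei2014} and \citet{LS2018}. From that work we borrow the ideas of preserving enough supply for later agents, and of scaling up an award to offset the chance that it cannot be served.

Random supply has been treated under additional structure. \citet{ABGMW2020} study items that perish at random times, and \citet{KSSW2021} obtain $1/2$ when items and unit-demand buyers follow stationary Poisson processes. \citet{CF2009} obtain $1/2$ for a myopic policy in stochastic depletion problems, which allow replenishment. \citet{KLU2025} extend general online algorithms to replenishment when initial inventories are large. The number $1/2$ is thus familiar. What Theorem \ref{thm:few} adds is that it can be reached with arbitrarily correlated supply, for each agent and all benefit functions at once, by monotone schedules that read a single number. We know of no counterpart to Theorem \ref{thm:log} in that work.

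The analysis has limits. The distribution must be known, and states, when present, must be verifiable, since we have not considered incentives to report them. The basins used for the lower bound in Theorem \ref{thm:log} are very large and their probabilities very uneven, so the theorem identifies a rate of growth. For basins of realistic size, Theorem \ref{thm:few} is the useful bound. We have not determined the exact value of $\Pi^0(1)$, nor whether the price of locality remains bounded when inflows are independent.

\section{Appendix. Proofs of the results}

For $t\ge0$, let $\varphi_t(y)=\min\{y,t\}$. On any finite subset of $\mathbb{R}_+$, a benefit function coincides with a nonnegative linear combination of the functions $\varphi_t$, as linear interpolation shows. All our random variables take finitely many values. It therefore suffices to verify \eqref{eq:secure}, and the bound on releases in Theorem \ref{thm:few}, for $u=\varphi_t$.

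We begin with a criterion for dividing a random flow between two uses. It is a variant of the comonotone improvement theorem of \citet{LM1994}, and we give a direct proof.

\begin{lemma}\label{lem:split}
Let $Y\ge0$ be a random variable with finitely many values. Let $f,g:\mathbb{R}_+\to\mathbb{R}$ satisfy $f(0)=g(0)=0$ and
$$
f(s)+g(t)\le\E\,\varphi_{s+t}(Y)\quad\text{for all }s,t\ge0.
$$
Then there is a schedule $a$ such that, for all $s,t\ge0$,
$$
\E\,\varphi_s(Y-a(Y))\ge f(s)\qquad\text{and}\qquad\E\,\varphi_t(a(Y))\ge g(t).
$$
\end{lemma}

\begin{proof}
The restrictions of schedules to the values of $Y$ form a compact convex set, on which the left-hand sides of the required inequalities are continuous and concave. By compactness, it suffices to satisfy any finite collection of these inequalities. By the minimax theorem, it then suffices to show that each nonnegative combination of finitely many of them is satisfied by some schedule.

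Take a nonzero combination. The inequalities with $s=0$ or $t=0$ read $0\ge0$. Adding weight to them and normalizing, we may assume that each of the two families has total weight one. Listing each family in increasing order, we can write the combination as
\begin{equation}\label{eq:comb}
\int_0^1\E\big[\varphi_{s(q)}(Y-a(Y))+\varphi_{t(q)}(a(Y))\big]\,dq\;\ge\;\int_0^1\big[f(s(q))+g(t(q))\big]\,dq,
\end{equation}
where $s(\cdot)$ and $t(\cdot)$ are nondecreasing step functions. Set $a(0)=0$ and $a(s(q)+t(q))=t(q)$ for each $q$. Interpolate linearly, and keep $a$ constant beyond the last point. Since both step functions are nondecreasing, $a$ is well defined and its slopes lie in $[0,1]$. Hence it is a schedule.

If $y\le s(q)+t(q)$, then $a(y)\le t(q)$ and $y-a(y)\le s(q)$. If $y\ge s(q)+t(q)$, both inequalities are reversed. In either case,
$$
\varphi_{s(q)}(y-a(y))+\varphi_{t(q)}(a(y))=\varphi_{s(q)+t(q)}(y).
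$$
Now \eqref{eq:comb} follows from the hypothesis.
\end{proof}

\subsection*{Proof of Proposition \ref{prop:axioms}}

\begin{proof}
A local rule is upstream invariant and inflow monotonic by its recursive definition. Passing from $e$ to the profile $e'$ in partial-implementation invariance leaves $y_i$ unchanged, as well as the inflows outside $U(i)$. The awards from $i$ to the mouth are therefore unchanged.

Conversely, let $R$ satisfy the three axioms. Let $a_i(y)$ be the award of $i$ when its inflow is $y$ and all other inflows are zero. Then $a_i(0)=0$ and $a_n(y)=y$. At that profile, $y-a_i(y)$ is the sum of the other awards, so inflow monotonicity makes $a_i$ a schedule. For arbitrary $e$, put $y_i=S_i-\sum_{j\in U(i)\setminus\{i\}}R_j(e)$. The two invariance axioms give $R_i(e)=a_i(y_i)$, and $y_i=e_i+\sum_{j\in\pre(i)}(y_j-R_j(e))$. Thus $R$ is local. Finally, scale invariance yields $a_i(y)=y\,a_i(1)$, and linear schedules clearly give a scale invariant rule.
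\end{proof}

\subsection*{Proof of Theorem \ref{thm:log}: the upper bound}

\begin{proof}
Fix an environment with at most $k$ headwaters and a rule $R$. Write $x=R(e,\theta)$ and
$$
\varepsilon=\frac1{1600\log_2(16k)}.
$$
We construct a local rule that $(\varepsilon/8)$-secures $R$.

Call an element of a set of agents \emph{terminal} if no other element of the set lies downstream of it. The sub-basins of the terminal elements are disjoint and cover the set. Each contains a headwater, so there are at most $k$ terminal elements.

\medskip
\noindent\emph{Step 1. The schedules.} Let $\Lambda=\{2^m:m\in\mathbb{Z}\}$. In this proof, $s,t,\sigma,\tau$ denote elements of $\Lambda$. Define
$$
G_j(t)=\Prob(S_j\ge t),\qquad M_j(\sigma)=\max_{t\le\sigma}\;t^2G_j(t).
$$
Both quantities weakly increase as $j$ moves downstream. Since $(2\sigma)^2G_j(2\sigma)\le4\sigma^2G_j(\sigma)$,
\begin{equation}\label{eq:doubling}
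M_j(\sigma)\le M_j(2\sigma)\le4M_j(\sigma).
\end{equation}
Call $\sigma$ \emph{relevant} for $j$ if $\Prob(\sigma\le S_j<2\sigma)>0$. Only finitely many $\sigma$ are relevant. For each of them, choose $\tau_j(\sigma)\le\sigma$ attaining the maximum that defines $M_j(\sigma)$. With $\tau=\tau_j(\sigma)$,
\begin{equation}\label{eq:record}
0<\sigma^2G_j(\sigma)\le M_j(\sigma)=M_j(\tau)=\tau^2G_j(\tau).
\end{equation}
Put
$$
\mu_{j\sigma}(\vartheta)=\E\big[x_j\mathbf{1}\{\sigma\le S_j<2\sigma\}\mid\theta_j=\vartheta\big],
$$
which is zero unless $\sigma$ is relevant. Let $\chi$ be the continuous function that equals $0$ on $[0,\frac18]$, equals $1$ on $[\frac14,\infty)$, and is affine in between. Define
\begin{equation}\label{eq:schedule}
a_j(y,\vartheta)=\varepsilon\sum_{\sigma\text{ relevant for }j}\frac{\mu_{j\sigma}(\vartheta)}{G_j(\tau_j(\sigma))}\;\chi\Big(\frac{y}{\tau_j(\sigma)}\Big).
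\end{equation}
This function is continuous, piecewise affine and nondecreasing, and it vanishes at zero. Since $x_j\le S_j$ and $S_j$ is independent of $\theta_j$, we have $\mu_{j\sigma}(\vartheta)\le2\sigma G_j(\sigma)$. By \eqref{eq:record}, the coefficient $\mu_{j\sigma}(\vartheta)/G_j(\tau_j(\sigma))$ is at most $2\tau_j(\sigma)^2/\sigma$. At a point $y>0$ outside $\Lambda$, the only terms with nonzero slope are those for which $\tau_j(\sigma)$ is the unique $\tau\in(4y,8y)$. The slope of $a_j$ is therefore at most
$$
\varepsilon\,\frac8\tau\sum_{\sigma\ge\tau}\frac{2\tau^2}{\sigma}=32\varepsilon\le1.
$$
Thus \eqref{eq:schedule} is a schedule. We assign it to each $j<n$. The mouth takes its whole disposable flow, which is at least the amount in \eqref{eq:schedule}.

Steps 2 to 4 establish that, for each agent $i$ and each $s$,
\begin{equation}\label{eq:survive}
M_i(s)=s^2G_i(s)>0\quad\Longrightarrow\quad\Prob(y_i\ge s/4)\ge G_i(s)/4.
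\end{equation}
Fix $i$ and $s$ satisfying the premise.

\medskip
\noindent\emph{Step 2. Discarding exceptional profiles.} Call a profile of inflows \emph{exceptional} if, for some $j\in U(i)$ and some $t\le s$,
$$
S_j\ge t\qquad\text{and}\qquad G_j(t)\le\frac{t}{4ks}\,G_i(s).
$$
For a given $t$, consider the set of agents in $U(i)$ that satisfy the second inequality. If one of them has natural flow at least $t$, so does a terminal one. This has probability at most $tG_i(s)/(4s)$. As $\sum_{t\le s}t=2s$, exceptional profiles have probability at most $G_i(s)/2$. Hence the non-exceptional profiles with $S_i\ge s$ have probability at least $G_i(s)/2$.

Fix one such profile $e^*$. Scale it down to a profile $\hat e\le e^*$ whose natural flows $\hat S_j$ satisfy $\hat S_i=s$. The $\hat S_j$ are now fixed numbers, while $G$, $M$ and $\mu$ still refer to the distribution of the environment. Call $j\in U(i)\setminus\{i\}$ \emph{large} if $\hat S_j\ge s/(4k)$, and \emph{small} otherwise. Let $\bar a_j(y)$ and $\bar\mu_{j\sigma}$ be the expectations of $a_j(y,\theta_j)$ and $\mu_{j\sigma}(\theta_j)$.

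\medskip
\noindent\emph{Step 3. Withdrawals along a path.} We claim that, on the path from any agent of $U(i)$ to $i$,
\begin{equation}\label{eq:path}
\sum_{j\text{ large and on the path}}\frac{\bar a_j(\hat S_j)}{\hat S_j}\le\frac14.
\end{equation}
Assume that the path has a large agent. Divide its large agents into the consecutive segments $I_t=\{j:t\le\hat S_j<2t\}$. A nonempty segment has $s/(8k)<t\le s$, so there are at most $\log_2(16k)$ of them. Since $e^*$ is not exceptional, each $j\in I_t$ satisfies
\begin{equation}\label{eq:floor}
M_j(t)\ge t^2G_j(t)>\frac{t^3}{4ks}\,G_i(s)>\frac{M_i(s)}{2048\,k^4}.
\end{equation}
In particular, by \eqref{eq:doubling}, $M_j(\sigma)>0$ for all $\sigma$.

Fix a nonempty segment $I_t$, with first agent $p$ and last agent $q$. For $j\in I_t$, a term of \eqref{eq:schedule} is nonzero at $y=\hat S_j$ only if $\tau_j(\sigma)<16t$, and then $\tau_j(\sigma)\le\min\{\sigma,8t\}$. Using $1/G_j(\tau_j(\sigma))=\tau_j(\sigma)^2/M_j(\sigma)$, we obtain
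\begin{equation}\label{eq:segment}
\sum_{j\in I_t}\frac{\bar a_j(\hat S_j)}{\hat S_j}\le\frac{\varepsilon}{t}\sum_{\sigma}\min\{\sigma,8t\}^2\sum_{j\in I_t}\frac{\bar\mu_{j\sigma}}{M_j(\sigma)}.
\end{equation}

To bound the inner sum, fix $\sigma$ and $j\in I_t$. In any realization of $(e,\theta)$, consider the agents of $I_t$, up to and including $j$, whose natural flow lies in $[\sigma,2\sigma)$. If there are any, then $S_j\ge\sigma$, and feasibility at the last of them shows that their awards under $R$ add up to less than $2\sigma$. Taking expectations,
$$
W_j:=\frac\sigma2\sum_{l\in I_t\cap U(j)}\bar\mu_{l\sigma}\le\sigma^2G_j(\sigma)\le M_j(\sigma).
$$
Thus $M_j(\sigma)\ge\max\{W_j,M_p(\sigma)\}$. The numbers $\sigma\bar\mu_{j\sigma}/2$ are the successive increments of $W_j$, so
$$
\frac\sigma2\sum_{j\in I_t}\frac{\bar\mu_{j\sigma}}{M_j(\sigma)}\le\int_0^{M_q(\sigma)}\frac{dw}{\max\{w,M_p(\sigma)\}}=1+\ln\frac{M_q(\sigma)}{M_p(\sigma)}.
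$$
Write $\sigma=2^mt$. By \eqref{eq:doubling}, the last ratio is at most $4^{|m|}M_q(t)/M_p(t)$. Let $\omega_m=2\min\{2^m,2^{6-m}\}$, so that $\sum_{m\in\mathbb{Z}}\omega_m=48$ and $\sum_{m\in\mathbb{Z}}|m|\omega_m=152$. The right-hand side of \eqref{eq:segment} is then at most
$$
\varepsilon\sum_{m\in\mathbb{Z}}\omega_m\Big(1+|m|\ln4+\ln\frac{M_q(t)}{M_p(t)}\Big)\le\varepsilon\Big(260+48\ln\frac{M_q(t)}{M_p(t)}\Big).
$$

We now add over segments. If the next nonempty segment is $I_{t'}$, with first agent $p'$, then $M_q(t)\le M_{p'}(t')$. For the last segment, $M_q(t)\le M_i(s)$. The logarithms therefore telescope, and by \eqref{eq:floor} their sum is at most $\ln(2048k^4)$. The left-hand side of \eqref{eq:path} is at most
$$
\varepsilon\big(260\log_2(16k)+48\ln(2048k^4)\big)\le400\,\varepsilon\log_2(16k)=\frac14.
$$

\medskip
\noindent\emph{Step 4. Enough water survives.} Since $\hat S_j=\sum_{l\in U(j)}\hat e_l$, inequality \eqref{eq:path} gives
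$$
\sum_{j\text{ large}}\bar a_j(\hat S_j)=\sum_{l\in U(i)}\hat e_l\sum_{j\text{ large},\;l\in U(j)}\frac{\bar a_j(\hat S_j)}{\hat S_j}\le\frac s4.
$$
Apply the local rule to $(\hat e,\theta)$, with $\theta$ random. A large agent $j$ takes at most $a_j(\hat S_j,\theta_j)$. By Markov's inequality, with probability at least $1/2$ the large agents together take at most $s/2$. By feasibility, the small agents together take at most the sum of the natural flows of the terminal small agents, which is at most $s/4$. So, with probability at least $1/2$, the disposable flow of $i$ is at least $s/4$.

Disposable flows are nondecreasing in the inflows, so the same is true at $e^*$. As $\theta$ is independent of $e$, Step 2 now yields \eqref{eq:survive}.

\medskip
\noindent\emph{Step 5. The guarantee.} Fix an agent $i$, a state $\vartheta$ and a real number $r>0$. For each $\sigma$ relevant for $i$, write $\mu_\sigma=\mu_{i\sigma}(\vartheta)$ and $g_\sigma=G_i(\tau_i(\sigma))\ge G_i(\sigma)$. Define
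$$
Z=\sum_\sigma\frac{\mu_\sigma}{g_\sigma}\,\mathbf{1}\{y_i\ge\tau_i(\sigma)/4\},\qquad\lambda=\Prob(Z>r).
$$
The variable $Z$ is independent of $\theta_i$, and $z_i\ge\varepsilon Z$ when $\theta_i=\vartheta$. By \eqref{eq:record} and \eqref{eq:survive}, the event in the term indexed by $\sigma$ has probability at least $g_\sigma/4$. Consequently,
$$
\E\,\varphi_r(Z)=r\lambda+\E\big[Z\,\mathbf{1}\{Z\le r\}\big]\ge r\lambda+\sum_\sigma\frac{\mu_\sigma}{g_\sigma}\max\Big\{\frac{g_\sigma}4-\lambda,0\Big\}\ge r\lambda+\frac18\sum_{\sigma:\,G_i(\sigma)\ge8\lambda}\mu_\sigma.
$$
The events $\{\sigma\le S_i<2\sigma\}$ with $\sigma$ relevant and $G_i(\sigma)<8\lambda$ have total probability at most $8\lambda$. Indeed, if there are any, they are all contained in $\{S_i\ge\sigma\}$ for the smallest such $\sigma$. These events are independent of $\theta_i$, and $x_i=0$ when $S_i=0$. Hence
$$
\E[\varphi_r(x_i)\mid\theta_i=\vartheta]\le8r\lambda+\sum_{\sigma:\,G_i(\sigma)\ge8\lambda}\mu_\sigma\le8\,\E\,\varphi_r(Z).
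$$
Since $\varphi_r(\varepsilon Z)\ge\varepsilon\varphi_r(Z)$, inequality \eqref{eq:secure} holds with $c=\varepsilon/8$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:log}: the lower bound}

\begin{proof}
Fix an integer $H\ge4$ and let $c=2^{3-H}$. We construct a plain environment and a rule that no local rule $c$-secures. We then count the headwaters.

\medskip
\noindent\emph{Step 1. The parameters.} For $r=1,\ldots,H$, let $q_r=2^{H-r}$ and $m_r=rq_r$. Divide the pairs $(r,1),\ldots,(r,m_r)$ into $r$ consecutive \emph{blocks} of $q_r$ pairs each. List all pairs $(r,p)$ lexicographically. Give them positive weights $w(r,p)$ that add up to one and grow as follows. From one pair to the next, the weight is multiplied by $2$ if they are in the same block, and by $2^H$ if they are not.

Since weights at least double, any pair and all its predecessors together weigh less than twice that pair. In particular, the blocks preceding the block of $(r,p)$ have total weight less than
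\begin{equation}\label{eq:earlier}
2\cdot2^{-H}w(r,p)=\frac c4\,w(r,p).
\end{equation}
Set $B_1=1$ and, for $1\le r<H$, set $B_{r+1}=2^Hw(r+1,m_{r+1})/w(r,1)$. These numbers are integers, and for all positions $p$ and $p'$,
\begin{equation}\label{eq:parent}
\frac{w(r+1,p')}{B_{r+1}}<\frac c4\,w(r,p).
\end{equation}

\medskip
\noindent\emph{Step 2. The basin.} We define \emph{streams} recursively. Each has a rank and a positive label. A stream of rank $0$ is a single headwater, whatever its label. A stream of rank $r\ge1$ and label $Y$ is a line of $m_r$ agents, in positions $1,\ldots,m_r$ from upstream to downstream, divided into $r$ blocks as above. An agent in the $l$-th of these blocks has
$$
\text{threshold }\ \tau=2^{-l}Y\qquad\text{and}\qquad\text{claim }\ v=2^{r-1}\tau.
$$
This agent also receives the releases of $B_r$ \emph{side streams} of its own, numbered $1,\ldots,B_r$, each of rank $r-1$ and label $v$. The basin consists of one stream of rank $H$ and label $1$, together with everything that flows into it.

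\medskip
\noindent\emph{Step 3. The distribution and the benchmark.} For each pair $(r,p)$ and each $b\in\{1,\ldots,B_r\}$, scenario $(r,p,b)$ has probability $w(r,p)/B_r$. In this scenario, consider all agents that occupy position $p$ in a stream of rank $r$. For each of them, an inflow equal to its claim enters at the first agent of its $b$-th side stream. All other inflows are zero.

Different scenarios have different profiles of inflows. In scenario $(r,p,b)$, let $R$ give each of the agents just considered its claim, and give nothing to the others. This is an allocation. At all other profiles, let $R(e)=e$.

\medskip
\noindent\emph{Step 4. No local rule $c$-secures $R$.} Suppose that a local rule with schedules $a_j$ does. We prove the following statements by induction on the rank.
\begin{itemize}
\item[$(A_r)$] Each agent $j$ in a stream of rank $r\ge1$ satisfies $a_j(\tau)>\tau/q_r$, where $\tau$ is its threshold.
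\item[$(C_r)$] If a stream of rank $r\ge0$ and label $Y$ receives the inflow $Y$ at its first agent, and no other water, then its last agent releases at most $2^{-r}Y$.
\end{itemize}
Statement $(C_0)$ is trivial.

Assume $(C_{r-1})$. Let $j$ occupy position $p$ in a stream of rank $r$, with threshold $\tau$ and claim $v$. Write $w=w(r,p)$. The inflows of a scenario $(r',p',b)$ enter streams of rank $r'-1$. So $U(j)$ receives water only in scenarios of the following three kinds.
\begin{itemize}
\item[(i)] The pair $(r',p')$ belongs to a block preceding that of $(r,p)$. By \eqref{eq:earlier}, these scenarios have total probability less than $cw/4$.
\item[(ii)] We have $r'=r+1$, and the stream of $j$ is the $b$-th side stream of an agent in position $p'$. There is at most one such scenario. By \eqref{eq:parent}, its probability is less than $cw/4$.
\item[(iii)] We have $r'=r$, and $p'\le p$ is in the same block as $p$. These scenarios have total probability less than $2w$.
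\end{itemize}
In a scenario of the third kind, the only inflow in $U(j)$ is the amount $v$, at the first agent of one side stream of rank $r-1$ and label $v$. By $(C_{r-1})$, that stream releases at most $2^{1-r}v=\tau$. Hence $z_j\le a_j(\tau)$. Applying \eqref{eq:secure} with $u=\varphi_v$ gives
$$
cwv\le\E\,\varphi_v(z_j)<2w\,a_j(\tau)+\frac c2\,wv.
$$
Therefore $a_j(\tau)>cv/4=2^{r-H}\tau=\tau/q_r$, which is $(A_r)$.

Next, in the situation of $(C_r)$, suppose that the flow entering the $l$-th block is at most $2\tau$, where $\tau=2^{-l}Y$. This is true for $l=1$. If the flow leaving the block exceeded $\tau$, each of its $q_r$ agents would have a disposable flow above $\tau$. By $(A_r)$ and monotonicity, they would together take more than $\tau$, and so leave less than $\tau$, a contradiction. Thus at most $2^{-l}Y$ leaves the $l$-th block. Induction on $l$ gives $(C_r)$.

Finally, $q_H=1$, so $(A_H)$ says that $a_j(\tau)>\tau$. No schedule has this property.

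\medskip
\noindent\emph{Step 5. The number of headwaters.} The headwaters are the streams of rank $0$, and there are $K=\prod_{r=1}^Hm_rB_r$ of them. Ranks $r$ and $r+1$ together have $m_r+m_{r+1}$ pairs, in $2r+1$ blocks. Hence
$$
\log_2B_{r+1}\le H+m_r+m_{r+1}+(2r+1)H\le m_r+m_{r+1}+2H^2.
$$
Moreover, $\log_2m_r\le H$, $\sum_rm_r\le2^{H+1}$, and $H^3\le4\cdot2^H$ for every integer $H\ge4$. It follows that
$$
\log_2K\le4\cdot2^H+3H^3\le2^{H+4}.
$$
Thus $\Pi^0(k)\ge2^{H-3}$ whenever $\log_2k\ge2^{H+4}$. If $\log_2k\ge256$, choose the largest such $H$. Then $2^{H+5}>\log_2k$, and so $\Pi^0(k)\ge(\log_2k)/256$. For smaller $k$, the same inequality follows from $\Pi^0(k)\ge1$.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:few}}

\begin{proof}
Let $c=1/(k+1)$ and $x=R(e,\theta)$. Put $X_i=\sum_{j\in U(i)}x_j$ and $X_i^-=X_i-x_i$, so that $0\le X_i^-\le X_i\le S_i$. We choose schedules for $i=1,\ldots,n$ in turn, so that agent $i$ satisfies \eqref{eq:secure} and
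\begin{equation}\label{eq:invariant}
\E\,\varphi_s(o_i)\ge\E\,\varphi_s(S_i)-ck_i\,\E\,\varphi_s(X_i)\qquad\text{for all real }s\ge0.
\end{equation}
At the end we replace the schedules of the mouth by the identity, which can only raise its award. Since $X_i\le S_i$, inequality \eqref{eq:invariant} implies the bound on releases in the statement.

Suppose that the schedules of all agents $j<i$ have been chosen. Replacing $o_j$ by $S_j$ in the definition of $y_i$, for one $j\in\pre(i)$ at a time, and using concavity, we get
$$
\varphi_s(S_i)-\varphi_s(y_i)\le\sum_{j\in\pre(i)}\big[\varphi_s(S_j)-\varphi_s(o_j)\big].
$$
For these agents, $X_j\le X_i^-$ and $\sum_jk_j\le k_i$. By \eqref{eq:invariant},
\begin{equation}\label{eq:F}
\E\,\varphi_s(y_i)\ge F(s):=\E\,\varphi_s(S_i)-ck_i\,\E\,\varphi_s(X_i^-).
\end{equation}
This includes the case of a headwater, for which the sum is empty.

Fix a state $\vartheta$ of agent $i$, and let $\E_\vartheta$ denote expectation conditional on $\theta_i=\vartheta$. Define
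$$
f(s)=F(s)-c\,\E_\vartheta\big[\varphi_s(X_i)-\varphi_s(X_i^-)\big],\qquad g(t)=c\,\E_\vartheta\,\varphi_t(x_i).
$$
Both functions vanish at zero. For real $s,t\ge0$, the function $D=\varphi_{s+t}-\varphi_s$ is nonnegative and nondecreasing. Since $1-ck_i\ge c$ and $S_i$ is independent of $\theta_i$,
$$
F(s+t)-F(s)\ge(1-ck_i)\,\E\,D(S_i)\ge c\,\E_\vartheta D(S_i)\ge c\,\E_\vartheta D(X_i).
$$
It follows that
$$
F(s+t)-f(s)\ge c\,\E_\vartheta\big[\varphi_{s+t}(X_i^-+x_i)-\varphi_s(X_i^-)\big]\ge g(t),
$$
because $\varphi_{s+t}(\alpha+\beta)\ge\varphi_s(\alpha)+\varphi_t(\beta)$ for all $\alpha,\beta\ge0$. By \eqref{eq:F} and the independence of $y_i$ and $\theta_i$, we conclude that $f(s)+g(t)\le\E_\vartheta\,\varphi_{s+t}(y_i)$.

Lemma \ref{lem:split} provides a schedule $a_i(\cdot,\vartheta)$ such that $\E_\vartheta\,\varphi_t(z_i)\ge g(t)$ and $\E_\vartheta\,\varphi_s(o_i)\ge f(s)$ for all $s,t\ge0$. The first inequality is \eqref{eq:secure}. Averaging the second over $\vartheta$ gives
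$$
\E\,\varphi_s(o_i)\ge\E\,\varphi_s(S_i)-ck_i\,\E\,\varphi_s(X_i^-)-c\,\E\big[\varphi_s(X_i)-\varphi_s(X_i^-)\big].
$$
As $k_i\ge1$, this implies \eqref{eq:invariant} and completes the construction. In particular, $\Pi^0(1)\le\Pi(1)\le2$.

For the lower bounds, take two agents and $e_1=1$, and give agent 1 a single state. A local rule then awards agent 1 a constant amount $\alpha\in[0,1]$. Suppose that it $\gamma$-secures $R$, and use $u=\varphi_1$ in \eqref{eq:secure}.

First, let $e_2=0$. Give agent 2 two states, one of which has probability $\eta$. Let $R$ award the unit of water to agent 2 in that state, and to agent 1 otherwise. Then $\alpha\ge\gamma(1-\eta)$ and $1-\alpha\ge\gamma$, so $\gamma\le1/(2-\eta)$. Letting $\eta\to0$ gives $\Pi(1)\ge2$.

Second, consider the plain environment in which $e_2$ equals $0$ or $1$ with equal probabilities. Let $R(1,0)=(0,1)$ and $R(1,1)=(1,1)$. Then $\alpha\ge\gamma/2$ and $1-\alpha/2\ge\gamma$, so $\gamma\le4/5$. Hence $\Pi^0(1)\ge5/4$.
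\end{proof}

\subsection*{Proof of Theorem \ref{thm:scale}}

\begin{proof}
The serial rule gives agent $i$ at least $S_i/d$, and no rule gives it more than $S_i$. Since $u(S_i/d)\ge u(S_i)/d$ for every benefit function, the first claim follows.

For the second, take a path of $d$ agents ending at the mouth, and number its positions $1,\ldots,d$. Let $K>1$, $T_0=0$, $T_l=K^l$ and $p_l=K^{-(l-1)/2}$. The only inflow, $Y$, enters at position 1. It takes the values $T_1,\ldots,T_d$, with $\Prob(Y\ge T_l)=p_l$. Let $R$ be a local rule in which position $l<d$ has the schedule $\min\{y,T_l-T_{l-1}\}$. Under $R$, each position $l\le d$ receives $T_l-T_{l-1}$ whenever $Y\ge T_l$. With $u=\varphi_{T_l}$, its expected benefit is at least $(1-1/K)p_lT_l$.

In this environment, a scale invariant rule gives each agent a fixed share of $Y$. The share of some position $l$ is at most $1/d$. Separating the cases $Y<T_l$, $Y=T_l$ and $Y>T_l$, we see that its expected benefit is at most
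$$
\sum_{j=1}^{l-1}p_jT_j+\frac{p_lT_l}{d}+K^{-1/2}p_lT_l\le\Big(\frac1d+dK^{-1/2}\Big)p_lT_l.
$$
The ratio of this bound to $(1-1/K)p_lT_l$ does not depend on $l$, and it tends to $1/d$ as $K\to\infty$. It is therefore below $c$ for $K$ large enough.
\end{proof}

\subsection*{Proof of Theorem \ref{thm:upstream}}

\begin{proof}
Take the basin with levels $1,\ldots,H$ in which the headwaters form level 1, the mouth forms level $H$, and each agent of level $r>1$ has $H^2$ predecessors of level $r-1$. It has $H^{2(H-1)}$ headwaters. Draw a level $r$ with probability $w_r$ proportional to $H^r$. Then, for each agent of level $r$, choose one headwater in its sub-basin uniformly at random and give it inflow 1. All other inflows are zero. The total inflow reveals $r$, so there is a rule $R$ that awards one unit to each agent of the level drawn.

Let $L$ be an upstream invariant rule that $c$-secures $R$. Consider the profile with a single unit of inflow, at a uniformly chosen headwater. Let $A_r$ be the expected award under $L$, at that profile, of the agent of level $r$ on the path from that headwater to the mouth. Then $\sum_rA_r\le1$, so $A_r\le1/H$ for some $r$. Fix this $r$.

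When level $r$ is drawn, each agent of that level has a single unit in its sub-basin, at a uniformly chosen headwater. By upstream invariance, the expected award of these agents is then $A_r$ on average. When a level $r'>r$ is drawn, a given agent of level $r$ has water in its sub-basin with probability $H^{-2(r'-r)}$. So the probability that the level drawn differs from $r$ and this agent has water in its sub-basin is at most
$$
\sum_{r'<r}w_{r'}+\sum_{r'>r}w_{r'}H^{-2(r'-r)}\le2w_r\sum_{m\ge1}H^{-m}\le\frac{4w_r}{H}.
$$
Averaging \eqref{eq:secure} over the agents of level $r$, with $u=\varphi_1$, gives $cw_r\le w_rA_r+4w_r/H$. Hence $c\le5/H$.
\end{proof}

\end{document}
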